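# Design of Cubic Decision Boundaries for Near-Optimal Classification of Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how closely a support vector machine with a polynomial kernel of fixed degree approaches the Bayes error when both classes have log-concave densities on $\mathbb R^d$. I will prove that degree three always brings the error within a factor $(Cd)^{d/2}$ of the Bayes error, whatever the priors and however small the Bayes error is. This factor is optimal up to the value of $C$. With degree two, no finite factor is possible for $d\ge3$. For two Gaussian classes, I will prove that the second-order machine need not be optimal, but is within a universal factor of optimal in every dimension. I will also prove that a degree depending only on $d$ and $\varepsilon$ gives the factor $1+\varepsilon$ for all log-concave classes at once. The upper bounds hold for $n$ training points with an additional error $O(\log n/n)$. The main tool is a cubic version of the hyperplane separation theorem for convex sets that overlap.

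**Keywords:** Bayes error, log-concave density, cubic decision boundary, polynomial kernel support vector machine, separation theorem, John ellipsoid, moment matching, ensemble system.

## 1 Introduction

Reeves (2016) proposes that a learning machine can be chosen once, without tuning, and then attain the lowest possible error rate. Her principal candidate is the support vector machine (SVM) with squared slack variables and a second-order polynomial kernel. She asserts that it is optimal for any two fixed distributions, and she illustrates the assertion with Gaussian simulations.

The assertion is false, even for Gaussian data. The question behind it remains: can a kernel of fixed degree, chosen before the distributions are known, have an error governed only by the overlap between them?

The purpose of this article is to answer that question for log-concave classes. These include the Gaussian, Laplace and logistic laws, and the uniform laws on all convex bodies. The family is nonparametric, and its Bayes boundaries need not be algebraic or smooth.

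Let $R^*$ be the Bayes error. I will establish four results.

1. **Degree three suffices.** The limiting error of the cubic SVM is at most $(Cd)^{d/2}R^*$. The same machine is also within a factor $(Cr)^{r/2}$ of every classifier that uses $r$ linear features, whatever the ambient dimension. For some classes, every cubic boundary has error at least $(cd)^{d/2}R^*$.

2. **Degree two does not suffice.** For every $d\ge3$ there are log-concave classes with $R^*\to0$ on which every quadratic boundary has error at least $c(R^*)^{5/6}$.

3. **Degree two nearly suffices for Gaussian classes.** The limiting error of the second-order SVM is at most $CR^*$, with $C$ independent of the dimension, means, covariances and priors. With squared slacks, it can be at least $(2-o(1))R^*$.

4. **A fixed higher degree is nearly optimal.** There is a degree $k(d,\varepsilon)$ whose SVM has expected error at most
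$$(1+\varepsilon)R^*+C_{d,\varepsilon}\frac{\log n}{n}$$
for every pair of log-concave classes and every sample size $n\ge2$.

I will first explain why the existing theory leaves these questions open.

## 2 Unresolved Problems for Polynomial Kernel Machines

### 2.1 The Choice of a Kernel

An SVM minimizes a convex substitute for the error rate (Boser et al., 1992; Cortes and Vapnik, 1995). Over all functions, the minimizer has the sign of the Bayes rule (Lin, 2002; Zhang, 2004). Over a fixed finite-dimensional space, it can classify badly even when the space contains an excellent classifier (Ben-David et al., 2012). A guarantee for a fixed polynomial kernel therefore needs an assumption on the distributions.

### 2.2 Additive and Relative Guarantees

Kalai et al. (2008) and Klivans and Meka (2013) analyze polynomial kernel methods when the unlabeled data are log-concave. They compete with halfspaces, or with functions of a few halfspaces, up to an *additive* error. To make that error comparable with $R^*$, their degree must grow without bound as $R^*\to0$.

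Relative guarantees against the best halfspace have been obtained by localization algorithms (Awasthi et al., 2014; Daniely, 2015). Diakonikolas et al. (2026) study robust learning of multi-index models under log-concave distributions. In this line of work the assumption concerns the unlabeled data, and the comparison is with a prescribed class of rules. Here each class is log-concave, the comparison is with the Bayes rule, and the algorithm is the ordinary SVM.

The nearest neighbor bound of Cover and Hart (1967) is a relative guarantee against the Bayes rule, but it is asymptotic and uses a model that grows with the sample. One can also classify with estimated log-concave densities (Cule et al., 2010). For $d\ge2$, however, estimating such a density to squared Hellinger accuracy $R^*$ requires at least order $(1/R^*)^{(d+1)/2}$ observations in the worst case (Kim and Samworth, 2016). The fourth result needs only $O_{d,\varepsilon}((1/R^*)\log(1/R^*))$ observations.

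### 2.3 Separation of Distributions That Overlap

The closest work on separation is that of Boedihardjo and Xie (2026). They give a sufficient condition under which two log-concave measures are separated by a quadratic set determined by their means and covariances. I will impose no separation condition, and will compare the error with the actual overlap. I know of no earlier theorem of this kind for a fixed degree.

## 3 Theory of Binary Classification with Slack Variables

### 3.1 Bayes' Error

Let $f$ and $g$ be the densities of the classes labeled $+1$ and $-1$, each multiplied by its prior probability. A discriminant function $S$ assigns the label $+1$ where $S>0$. Its error and the Bayes error are
$$R(S)=\int_{S\le0}f+\int_{S>0}g,\qquad R^*=\int\min(f,g).$$

The classes are *log-concave* if $f=e^{-\varphi}$ and $g=e^{-\psi}$ for lower semicontinuous convex functions $\varphi,\psi:\mathbb R^d\to(-\infty,\infty]$. All moments are then finite.

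The letters $c,C$ denote positive constants whose values may change. They are absolute unless stated otherwise. The Euclidean unit ball is $B$.

### 3.2 The Slack Risk

Fix $p\in\{1,2\}$. Given $n$ independent examples, the SVM of degree $k$ minimizes
$$\lambda\|P\|^2+\frac1n\sum_{i=1}^n(1-Y_iP(X_i))_+^p\tag{1}$$
over polynomials $P$ of degree at most $k$. Here $\lambda\ge0$, and $\|\cdot\|$ is the seminorm given by the kernel $(x\cdot x'+1)^k$ with a free offset. The usual SVM has $p=1$. The program of Reeves (2016) has $p=2$ and $\lambda$ proportional to $1/n$.

Define the slack risk and its best polynomial value by
$$H(S)=\int(1-S)_+^pf+(1+S)_+^pg,\qquad H_k=\inf_{\deg P\le k}H(P).$$
Always $R(S)\le H(S)$. Section 8 will show that upper bounds on $H_k$ pass to the trained machine.

The integrand of $H$ is minimized at a value of $S$ in $[-1,1]$. Its minimum is
$$G(f,g)=2\min(f,g)\quad(p=1),\qquad G(f,g)=\frac{4fg}{f+g}\quad(p=2).$$
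Put $H^*=\int G(f,g)$. Then $2R^*\le H^*\le4R^*$.

The ratios among $H_k$, $H^*$ and $R^*$ are unchanged by an affine change of coordinates, by multiplying $f$ and $g$ by the same constant, and by exchanging the classes.

### 3.3 A Standard Inequality for Polynomials

If $Z$ is a polynomial of degree at most three in a log-concave random vector, then
$$(\mathbb EZ^2)^{1/2}\le C\,\mathbb E|Z|\tag{2}$$
(Bourgain, 1991; Carbery and Wright, 2001). If $Z$ has mean zero and variance $\sigma^2>0$, then $\mathbb EZ_\pm=\frac12\mathbb E|Z|$. The Paley–Zygmund inequality therefore gives an absolute $c_0>0$ such that
$$\Pr(Z\ge c_0\sigma)\ge c_0,\qquad\Pr(Z\le-c_0\sigma)\ge c_0.\tag{3}$$

## 4 Cubic Locus Methods

Disjoint convex sets are separated by a hyperplane. I will now construct a polynomial that performs the same task for overlapping convex sets, away from their overlap.

### 4.1 Splitting an Affine Function

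I will use the sandwich form of Fenchel duality (Rockafellar, 1970, Theorem 31.1). Suppose that $A_1,A_2$ are proper convex functions whose domains have a common interior point. Then every affine function $\ell\le A_1+A_2$ can be written as $\ell=a+b$, with affine functions $a\le A_1$ and $b\le A_2$.

### 4.2 The Separating Polynomial

**Lemma 1.** *Let $\Phi,\Psi:\mathbb R^d\to[1,\infty]$ be convex functions whose domains have a common interior point. Let $\ell$ be affine with $|\ell|\le\Phi+\Psi$. For every even $m\ge2$ there is a polynomial $T$ of degree at most $m+1$ such that*
$$\ell^m-(9\Phi)^{m+1}\le T\le(9\Psi)^{m+1}-\ell^m.$$

*Proof.* Split both $\ell$ and $-\ell$:
$$\ell=a+b,\qquad-\ell=a'+b',\qquad a,a'\le\Phi,\qquad b,b'\le\Psi.$$
Put $s=b+b'=-a-a'$, and define
$$T=2^m(b^m-a^m)+(4s)^{m+1}.$$
Since $\ell^m\le2^m(a^m+b^m)$,
$$T\ge\ell^m-2^{m+1}a^m+(4s)^{m+1}.$$
Fix a point where $\Phi$ is finite. There $s\ge-2\Phi$. The relations $a\le\Phi$ and $-a=s+a'$ also give $|a|\le\Phi+s_+$.

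If $s\ge\Phi$, then $|a|\le2s$ and $s\ge1$. Hence $2^{m+1}a^m\le(4s)^{m+1}$, and $T\ge\ell^m$.

If $s<\Phi$, then $|a|\le2\Phi$, and
$$T\ge\ell^m-(4\Phi)^{m+1}-(8\Phi)^{m+1}\ge\ell^m-(9\Phi)^{m+1}.$$

Exchanging $(a,a',\Phi)$ with $(b,b',\Psi)$ replaces $T$ by $-T$. This gives the upper bound. ∎

### 4.3 A Coordinate System for the Overlap

Let $D$ be a convex body containing the origin. Choose linear coordinates in which $B$ is the ellipsoid of largest volume in $D-D$. John's theorem (John, 1948) gives unit vectors $e_i$ and weights $c_i>0$ such that
$$\sum_ic_i(e_i\cdot x)^2=|x|^2,\qquad\sum_ic_i=d,\qquad|e_i\cdot x|\le1\ \text{ on }D.$$
The inequality $\operatorname{vol}(D-D)\le4^d\operatorname{vol}D$ of Rogers and Shephard (1957) gives
$$\operatorname{vol}B\le4^d\operatorname{vol}D.\tag{4}$$

Suppose that $|e_i\cdot x|\le\Phi+\Psi$ for all $i$. Apply Lemma 1 with $m=2$ to each of these linear functions, and average with weights $c_i/d$. The result is a cubic $T$ satisfying
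$$\frac{|x|^2}{d}-729\Phi^3\le T\le729\Psi^3-\frac{|x|^2}{d}.\tag{5}$$

### Cubic Separation Theorem

*Let $K,L\subset\mathbb R^d$ be closed convex sets whose intersection is a convex body. There are an ellipsoid $E$ with*
$$\operatorname{vol}E\le(108\sqrt d)^d\operatorname{vol}(K\cap L)$$
*and a polynomial of degree at most three that is positive on $K\setminus E$ and negative on $L\setminus E$.*

### Proof

Translate so that $D=K\cap L$ contains the origin. Let $\Phi$ equal $1$ on $K$ and $\infty$ elsewhere, and define $\Psi$ from $L$ in the same way. Apply (4) and (5) with $E=27\sqrt d\,B$. ∎

## 5 Near-Optimal Cubic Classification Systems

Passing from sets to densities raises two problems. The error must be integrated over the tails. In addition, one density may be arbitrarily tall inside the exceptional ellipsoid. I will control the tails through the choice of $\Phi$ and $\Psi$, and the tall regions through an extra affine term.

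### Cubic Classification Theorem

*For all log-concave classes on $\mathbb R^d$ and both values of $p$,*
$$H_3\le(Cd)^{d/2}R^*.\tag{6}$$
*Conversely, for every $d$ there are log-concave classes with $R^*>0$ such that $R(P)\ge(cd)^{d/2}R^*$ for every polynomial $P$ of degree at most three.*

### Proof of the Upper Bound

If $R^*=0$, the domains of $\varphi$ and $\psi$ have disjoint interiors. Some affine $\ell$ is positive on the first interior and negative on the second. Dominated convergence gives $H(j\ell)\to0$ as $j\to\infty$.

Assume now that $R^*>0$, so that the domains have a common interior point.

**Normalization.** Let $h=\max(\varphi,\psi)$. Since $0<\int e^{-h}<\infty$, the convex function $h$ has compact sublevel sets and attains its minimum. By scaling and translation, assume $\min h=h(0)=0$. Put
$$D=\{h\le d\},\qquad\Phi=\max(1,\varphi/d),\qquad\Psi=\max(1,\psi/d).\tag{7}$$
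The set $D$ is a convex body. In the coordinates of Section 4.3,
$$R^*\ge e^{-d}\operatorname{vol}D\ge(4e)^{-d}\operatorname{vol}B.\tag{8}$$
If $d<h(x)<\infty$, convexity gives $(d/h(x))x\in D$. Hence
$$|e_i\cdot x|\le\max(1,h/d)\le\Phi+\Psi,$$
and a cubic $T$ satisfying (5) exists.

**The affine term.** Consider the convex planar set
$$\{(s,t):s>\varphi(x),\ t>\psi(x)\text{ for some }x\}.$$
It misses the negative quadrant, because $h\ge0$. Separation gives $\theta\in[0,1]$ such that $\theta\varphi+(1-\theta)\psi\ge0$ wherever both functions are finite.

Exchanging the classes and negating $T$ if necessary, assume $\theta\ge1/2$. Then $\varphi+\psi_+\ge0$. By Section 4.1, there is an affine $w$ with
$$-\varphi/d\le w\le\psi_+/d.$$
Define
$$P=T+1460\,w-730.$$

Where $\varphi\le-d$, we have $T\ge-729$ and $w\ge1$, so $P\ge1$. Where $\psi\le0$, we have $T\le729$ and $w\le0$, so $P\le-1$. Since $-\Phi\le w\le\Psi$, it is also true everywhere that
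$$1-P\le2920\,\Phi^3-\frac{|x|^2}{d},\qquad1+P\le2920\,\Psi^3-\frac{|x|^2}{d}.$$

**Integration.** At a point with $P<1$ and $f>0$, these facts give
$$f\le e^{2d-d\Phi},\qquad|x|^2\le2920\,d\,\Phi^3,\qquad(1-P)^p\le C\Phi^6.$$
Summing over the layers $j\le\Phi<j+1$ yields
$$\int(1-P)_+^pf\le(Cd)^{d/2}\operatorname{vol}B\sum_{j\ge1}(j+1)^6\big[(j+1)^{3/2}e^{-j}\big]^d.$$
The bracket is bounded and decays exponentially in $j$, so the sum is at most $C^d$.

The same calculation bounds $\int(1+P)_+^pg$. Together with (8), this proves (6). ∎

### Proof of the Lower Bound

Let $U$ be the uniform probability density on $K=\{x:\sum_i|x_i|\le1\}$. Let $W$ have density $U$, and let $V$ be an independent, uniformly chosen vertex of $K$. Let $u$ be the average of the densities of $W$ and $(W+V)/2$. Then
$$\tfrac12U\le u\le2^dU.$$
The density $u$ is even and has covariance $\sigma^2I$ with $\sigma^2\ge1/(8d)$. It therefore has the same moments through degree three as the $N(0,\sigma^2I)$ density $v$.

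Take $f=U/2$ and $g=v/2$. Their Bayes error satisfies
$$0<R^*\le\operatorname{vol}(K)\sup v\le\frac{2^d}{d!}\Big(\frac{4d}{\pi}\Big)^{d/2}\le(C/d)^{d/2}.$$

A constant polynomial has error $1/2$. Let $P$ be nonconstant of degree at most three, and let $\mu$ be its common mean under $u$ and $v$. If $\mu>0$, then (3) applied to $v$ gives $R(P)\ge c$.

If $\mu\le0$, put $Z=P-\mu$. The Cauchy–Schwarz inequality and (2) give
$$\int_{P\le0}u\ge\frac{(\int|Z|u)^2}{4\int Z^2u}\ge\frac{(\int|Z|U)^2}{16\cdot2^d\int Z^2U}\ge c\,2^{-d}.$$
Since $f\ge2^{-d-1}u$, the bound $R(P)\ge c\,4^{-d}$ holds in every case. Division by the upper bound on $R^*$ completes the proof. ∎

### Generalization to Linear Features

For $1\le r\le d$, let $R_r^*$ be the infimum of the errors of all rules that depend on $x$ only through $r$ linear functions. Linear images of log-concave laws are log-concave (Prékopa, 1973), and a cubic in the features is a cubic in $x$. Applying (6) in the feature space gives
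$$H_3\le\min_{1\le r\le d}(Cr)^{r/2}R_r^*.\tag{9}$$
These factors do not depend on $d$. The machine needs to know neither $r$ nor the features.

## 6 Quadratic Classification Systems

I will now turn to the degree proposed by Reeves. Two examples show its limitations, and a tail inequality shows what survives for Gaussian data.

### 6.1 Two Wedges That No Quadric Separates Well

For $0<\delta\le1/2$, give equal priors to the uniform laws on
$$K_\delta=\{|x|\le\delta+z,\ z\le1,\ |y|\le1\},\qquad L_\delta=\{|y|\le\delta-z,\ z\ge-1,\ |x|\le1\}.$$
The two bodies have equal volumes of constant order. Their intersection has volume $16\delta^3/3$, so $R^*$ has order $\delta^3$.

I claim that, for small $\delta$, every quadratic misclassifies a volume of at least $c\delta^{5/2}$. Suppose instead that $\delta_j\to0$ and that quadratics $P_j$ misclassify a volume $o(\delta_j^{5/2})$. Normalize their coefficient vectors and pass to a nonzero limit $P$. Then $P\ge0$ on $K_0$ and $P\le0$ on $L_0$.

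It follows that $P(0)=0$ and that the linear part of $P$ is $\alpha z$ with $\alpha\ge0$. If $\alpha=0$, then $P$ is homogeneous and even. It is then nonnegative on $\{|x|\le z\}$ and nonpositive on $\{|y|\le z\}$, so it vanishes on an open set. Hence $\alpha>0$.

The implicit function theorem now gives a fixed box about the origin in which, for large $j$, the inequality $P_j>0$ is equivalent to $z>\zeta_j(x,y)$. The second derivatives of $\zeta_j$ are uniformly bounded.

Write $\delta=\delta_j$ and $\rho=c_1\sqrt\delta$. Above the rectangle $\{|x|\le\delta/2,\ |y|\le\rho\}$, the misclassified part of $K_\delta$ has height at least $\zeta_j+\delta/2$. Above $\{|x|\le\rho,\ |y|\le\delta/2\}$, the misclassified part of $L_\delta$ has height at least $\delta/2-\zeta_j$.

Each rectangle has area $2\delta\rho$. By central symmetry, the average of $\zeta_j$ over each is $\zeta_j(0)+O(\rho^2)$. The misclassified volume is therefore at least
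$$2\delta\rho\,\big(\delta-O(\rho^2)\big)\ge c_1\delta^{5/2}$$
for a sufficiently small fixed $c_1$. This contradiction proves the claim.

For $d>3$, multiply both bodies by $[0,1]^{d-3}$ and apply the claim to every slice.

### 6.2 A Gaussian Example

Take $p=2$, equal priors, and the planar laws $N(0,I)$ and $N(0,\beta^{-1}I)$. The statistic $t=|x|^2/2$ is exponential, with rates $1$ and $\beta$ in the two classes.

Consider $P=(a+b-2t)/(b-a)$ with $0<a<b$. By rotation invariance, $P$ is a stationary point of $H$ among all quadratics if the measures
$$(t-a)_+e^{-t}\,dt\qquad\text{and}\qquad(b-t)_+\beta e^{-\beta t}\,dt$$
on $(0,\infty)$ have equal masses and equal means.

Put $s=\beta b$. Let $m(s)$ and $\mu(s)$ be the mass and mean of $(1-r)e^{-sr}\,dr$ on $[0,1]$, so that $m(0)=1/2$ and $\mu(0)=1/3$. The two conditions become
$$b=\frac{a+2}{\mu(s)},\qquad\frac{e^{-a}}{a+2}=\frac{s\,m(s)}{\mu(s)}.$$
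For small $s$ they determine $a$, $b$ and $\beta=s/b$. As $s\to0$, we have $a\sim\log(1/\beta)$ and $b\sim3a$.

The functional $H$ is strictly convex here, so $P$ is its unique quadratic minimizer. Comparing it with the threshold $t=\log(1/\beta)$ gives
$$R(P)\ge\tfrac12\big(1-e^{-\beta(a+b)/2}\big)\sim\beta a,\qquad R^*\le\tfrac12\beta\big(1+\log(1/\beta)\big)\sim\tfrac12\beta a.$$

If $\lambda\to0$ as $n\to\infty$, the convex objectives (1) converge almost surely to $H$, uniformly on compact sets. Their minimizers therefore converge to $P$, and their errors converge to $R(P)$.

### 6.3 Tail Statistics of Gaussian Quadratics

The next inequality is known for random variables with log-concave tails (Pinelis, 1998). A Gaussian quadratic need not have such tails. My proof combines Cramér's tilting, the Maurey–Pisier rotation and Esseen's smoothing argument. Lower bounds related to its first step appear in Arutyunyan and Kosov (2018).

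**Lemma 2.** *If $Q$ is a nonconstant polynomial of degree at most two in a nondegenerate Gaussian vector, then*
$$\inf_{\theta>0}\mathbb E(1+\theta Q)_+^p\le C\Pr(Q>0).$$

*Proof.* First let $Q$ be centered. In suitable standard Gaussian coordinates,
$$Q=\sum_i\big(\alpha_i(Z_i^2-1)+\beta_iZ_i\big),\qquad\sigma^2=\operatorname{Var}Q=\sum_i(2\alpha_i^2+\beta_i^2).$$

**Step 1.** I will show that
$$\Pr(0<Q<1)\ge\frac c{1+\sigma}.\tag{10}$$
Let $Z'$ be an independent copy of $Z$, and put $q(s)=Q(Z\cos s+Z'\sin s)$. Each $q(s)$ has the law of $Q$. Since $q$ is a trigonometric polynomial of degree at most two, $\mathbb E\sup|q'|^2\le C\sigma^2$.

Let $w=\min(1,c_0\sigma)$. By (3) and Markov's inequality, the event
$$q(0)\le0,\qquad q(\pi/2)\ge w,\qquad\sup|q'|\le C\sigma$$
has probability at least $c_0^2/2$. On this event, $q$ spends time at least $w/(C\sigma)$ in $(0,w)$ during $[0,\pi/2]$. Taking expectations proves (10).

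**Step 2.** I will show that, if every $\alpha_i\ge-1/2$, then
$$\Pr(j\le Q\le j+1)\le\frac C{1+\sigma}\qquad(j\ge-1).\tag{11}$$
Write $Q=U+V$, where $U$ collects the terms with $\alpha_i>0$. The two parts are independent. Let their variances be $\rho^2$ and $\tau^2$.

For $|\xi|\le1$, the characteristic function $J$ of $V$ satisfies
$$|J(\xi)|=\prod_{\alpha_i\le0}(1+4\alpha_i^2\xi^2)^{-1/4}\exp\Big(-\frac{\beta_i^2\xi^2}{2+8\alpha_i^2\xi^2}\Big)\le e^{-\tau^2\xi^2/4}.$$
Moreover, $(\log J)'(0)=0$ and
$$|(\log J)''(\xi)|=\Big|\sum_{\alpha_i\le0}\frac{2\alpha_i^2}{(1-2\mathrm i\alpha_i\xi)^2}+\frac{\beta_i^2}{(1-2\mathrm i\alpha_i\xi)^3}\Big|\le\tau^2.$$
Thus $|J'|\le\tau^2|\xi||J|$, and $\int_{-1}^1|J'|\le4$.

The Fejér kernel is nonnegative and exceeds $1/2$ on $[0,1]$. Hence
$$\Pr(x\le V\le x+1)\le2\int_{-1}^1(1-|\xi|)J(\xi)e^{-\mathrm i\xi x}\,d\xi\le\frac C{1+\tau+|x|}.\tag{12}$$
The decay in $\tau$ follows by taking absolute values, and the decay in $x$ follows by one integration by parts.

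If $\tau\ge\sigma/2$, conditioning on $U$ proves (11). Otherwise $\rho\ge\sigma/2$. Since $U$ is a convex function of $Z$, its distribution function $F$ is log-concave (Prékopa, 1973). By (3), $F(-c_0\rho)\ge c_0$. Concavity of $\log F$ and the bound $F\le1$ then give $F'\le C/\rho$ almost everywhere on $[-c_0\rho/2,\infty)$.

Conditioning on $V$ therefore bounds the part of (11) with $U\ge-c_0\rho/2$ by $C/\rho$. On the remaining part, $V$ must lie in a unit interval starting at $j-U\ge c_0\rho/2-1$. By (12), this part also has probability at most $C/\rho$. Since probabilities are at most one, (11) follows.

**Step 3.** Now let $Q$ be arbitrary. If $\Pr(Q>0)=0$, let $\theta\to\infty$. If $\mathbb EQ\ge0$, let $\theta\to0$ and use (3).

In the remaining case, $\mathbb Ee^{\theta Q}$ decreases at zero and tends to infinity at the right end of its interval of finiteness. It therefore has a critical point $\theta>0$.

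Tilting by $e^{\theta Q}$ gives another Gaussian law, under which $Q'=\theta Q$ is centered. Under this law $e^{-Q'}$ is integrable, so the coefficients $\alpha_i$ of $Q'$ exceed $-1/2$. By (10) and (11),
$$\frac{\mathbb E(1+\theta Q)_+^p}{\Pr(Q>0)}=\frac{\widetilde{\mathbb E}\,e^{-Q'}(1+Q')_+^p}{\widetilde{\mathbb E}\,e^{-Q'}\mathbf 1_{Q'>0}}\le C\sum_{j\ge-1}e^{-j}(j+2)^2,$$
where $\widetilde{\mathbb E}$ is the tilted expectation. The sum is finite. ∎

### Quadratic Classification Theorem

1. *For every $d\ge3$, there are log-concave classes with $R^*>0$ and $R^*\to0$ on which every polynomial of degree at most two has error at least $c(R^*)^{5/6}$.*
2. *There are pairs of Gaussian classes on which the second-order SVM with squared slacks has limiting error at least $(2-o(1))R^*$.*
3. *For any two nondegenerate Gaussian classes, in any dimension and with any priors, $H_2\le CR^*$.*

### Proof

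The first two statements were proved in Sections 6.1 and 6.2.

For the third, let $Q=\log(f/g)$. If $Q$ is constant, use $P=1$ or $P=-1$. Otherwise the two errors $e_1=\int_{Q<0}f$ and $e_2=\int_{Q>0}g$ add up to $R^*$. For any $\eta>0$, Lemma 2 gives $\theta_1,\theta_2>0$ such that
$$\int(1-\theta_1Q)_+^pf\le Ce_1+\eta,\qquad\int(1+\theta_2Q)_+^pg\le Ce_2+\eta.$$
By symmetry, assume $\theta_1\le\theta_2$. The quadratic $P=2\theta_1Q-1$ satisfies
$$(1-P)_+=2(1-\theta_1Q)_+,\qquad(1+P)_+\le2(1+\theta_2Q)_+.$$
Hence $H(P)\le4(CR^*+2\eta)$. Let $\eta\to0$. ∎

## 7 Polynomial Classification Systems of Higher Degree

I will now show that the factor tends to one as the degree grows, uniformly over all log-concave classes. In this section, constants may depend on $d$.

### Polynomial Classification Theorem

*For all log-concave classes on $\mathbb R^d$, both values of $p$, and every $k\ge3$,*
$$H^*\le H_k\le\Big(1+C_d\frac{\log\log k}{\log k}\Big)H^*.\tag{13}$$

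### General Course of the Proof

The dual of the SVM consists of two measures, one drawn from each class, whose moments agree through degree $k$. Passing from matching moments to close Fourier transforms follows the method of Klivans and Meka (2013), which rests on the classical moment problem.

The new difficulty is that the tails must be controlled at the scale of the *overlap*, where neither class has bounded moments. Lemma 1 supplies this control.

### 7.1 The Dual Measures

By (6), I may assume that $R^*>0$ and that $k$ is large. Scale so that $\min h=0$, and define $D,\Phi,\Psi$ by (7). This time, use John's theorem to choose affine coordinates with $B\subset D\subset dB$. Contracting toward a minimizer of $h$ gives
$$|x|\le3d\max(1,h/d)\le3d(\Phi+\Psi).\tag{14}$$
Consequently $c\le R^*\le C$, and (6) gives $H_k\le C$.

Since $H(P)\ge\int|P|^p\min(f,g)$, the infimum $H_k$ is attained at some $P$. The subdifferential of $H$ is the integral of the pointwise subdifferentials. The optimality condition therefore gives functions $u,v\ge0$ such that $\nu=u-v$ is orthogonal to every polynomial of degree at most $k$.

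For $p=2$, these are $u=2(1-P)_+f$ and $v=2(1+P)_+g$. For $p=1$, they satisfy
$$f\mathbf 1_{P<1}\le u\le f\mathbf 1_{P\le1},\qquad g\mathbf 1_{P>-1}\le v\le g\mathbf 1_{P\ge-1}.$$
In both cases,
$$\int(u+v)=\int(1-P)u+(1+P)v=pH_k\le C,\qquad\int\frac{u^2}f+\int\frac{v^2}g\le C.\tag{15}$$
Convexity also gives, for every bounded measurable $S$,
$$H_k\le H(S)+\int(S-P)\nu=H(S)+\int S\nu.\tag{16}$$

### 7.2 Statistical Moments of the Dual Measures

Let $m$ be even with $2\le m\le k-1$, and let $I_m=\int|x|^m(u+v)$. This integral is finite.

By (14), Lemma 1 applies to each $\ell=x_i/(3d)$. The resulting polynomial satisfies $\int Tu=\int Tv$. Summing over the coordinates gives
$$I_m\le C^m\Big(\int\Phi^{m+1}u+\int\Psi^{m+1}v\Big).$$
I will bound the first integral on three regions. The second integral is treated in the same way.

- Where $\Phi=1$, the contribution is at most $C$.
- Where $1<\Phi\le|x|^{1/3}$, we have $\Phi^{m+1}\le|x|^{m/2}$. The contribution is at most $C\sqrt{I_m}$.
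- Elsewhere, $f\le e^{-\Phi}$ and $\Phi>|x|^{1/3}$. Thus $\Phi^{2m+2}f\le(Cm)^{2m+2}e^{-|x|^{1/3}/2}$. By (15) and the Cauchy–Schwarz inequality, the contribution is at most $(Cm)^{m+1}$.

Hence $I_m\le C^m(\sqrt{I_m}+m^m)$, which implies $I_m\le(Cm)^m$. Markov's inequality, with $m$ a small constant multiple of $\rho$, now gives
$$\int_{|x|>\rho}|\nu|\le Ce^{-c\rho}\qquad(0\le\rho\le k).\tag{17}$$

### 7.3 Smoothing the Dual Measures

Take the largest even $m\le k-1$. Since the moments of $\nu$ vanish, Taylor's formula gives
$$|\widehat\nu(\xi)|\le\frac{|\xi|^mI_m}{m!}\le e^{-m}\qquad(|\xi|\le c).$$

For a unit vector $\theta$, define
$$F(z)=\int_{|x|\le k}e^{-\mathrm iz\theta\cdot x}\nu(x)\,dx.$$
By (17), this entire function is bounded by $C$ in a fixed strip $|\operatorname{Im}z|\le c$. On the real line, it differs from $\widehat\nu(z\theta)$ by at most $Ce^{-ck}$. In particular, $|F|\le Ce^{-ck}$ on $[-c,c]$.

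Slit the strip along this segment. By Harnack's inequality along the real axis, the harmonic measure of the slit at a real point $z$ is at least $ce^{-C|z|}$. The two-constants theorem gives $|F(z)|\le C\exp(-cke^{-C|z|})$. For a sufficiently small $c_1$, it follows that
$$|\widehat\nu(\xi)|\le Ce^{-c\sqrt k}\qquad\text{whenever }|\xi|\le\Lambda:=c_1\log k.\tag{18}$$

Put $s=e\sqrt d/\Lambda$ and $q=\lceil(2d+2)\log\Lambda\rceil$. Let $\chi$ be the density of a sum of $q$ independent uniform points of $[-s,s]^d$. It is supported in $tB$, where
$$t=qs\sqrt d\le C\frac{\log\Lambda}{\Lambda}\le1.$$
Its transform is $\prod_i(\sin(s\xi_i)/(s\xi_i))^q$. If $|\xi|>\Lambda$, then $|s\xi_i|>e$ for some $i$. Therefore
$$\int_{|\xi|>\Lambda}|\widehat\chi|\le Cs^{-d}e^{-q}\le C\Lambda^{-d-2}.$$
Fourier inversion and (18) give $\|\nu*\chi\|_\infty\le C\Lambda^{-d-2}$. Using this bound inside $\Lambda B$ and (17) outside it gives
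$$\|\nu*\chi\|_1\le C\Lambda^{-2}.\tag{19}$$

### 7.4 Comparison with the Optimal Decision Function

Let $|y|\le t$ and $z=(x+y)/(1+t)$. The point $z$ is a convex combination of $x$ and $y/t$, and $y/t\in D$. Hence $(1+t)\varphi(z)\le\varphi(x)+td$, and likewise for $\psi$. Equivalently,
$$f(x)\le e^{td}f(z)^{1+t},\qquad g(x)\le e^{td}g(z)^{1+t}.\tag{20}$$

Let $S_0$, with values in $[-1,1]$, be the pointwise minimizer of the slack risk for the pair $f^{1+t},g^{1+t}$. Define
$$S(x)=\int S_0\Big(\frac{x+y}{1+t}\Big)\chi(y)\,dy.$$
By (19), $|\int S\nu|\le C\Lambda^{-2}$. By Jensen's inequality and (20),
$$H(S)\le e^{td}(1+t)^d\int G(f^{1+t},g^{1+t}).$$

Finally, $G(f^{1+t},g^{1+t})\le(1+t)G(f,g)$. For $p=1$, this follows from $\min(f,g)\le1$. For $p=2$, write $G=4\min(f,g)/(1+\varrho)$ with $\varrho=\min(f,g)/\max(f,g)$, and use in addition $\varrho-\varrho^{1+t}\le t$.

Inequality (16) now gives $H_k\le(1+Ct)H^*+C\Lambda^{-2}$. Since $H^*\ge c$, this proves (13). ∎

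## 8 Design of Decision Systems from Training Data

I will now transfer the preceding results to trained machines.

### Discrete Classification Theorem

*Let the classes be log-concave, let $n\ge2$, and let $\widehat P$ be any measurable minimizer of (1) with $\lambda=0$.*

1. *For $k=3$,*
$$\mathbb ER(\widehat P)\le\min_{1\le r\le d}(Cr)^{r/2}R_r^*+\frac{Cd^3\log n}n.$$
2. *For $k=2$ and Gaussian classes,*
$$\mathbb ER(\widehat P)\le CR^*+\frac{Cd^2\log n}n.$$
3. *For every $\varepsilon>0$ there is a degree $k=k(d,\varepsilon)$ for which*
$$\mathbb ER(\widehat P)\le(1+\varepsilon)R^*+\frac{C_{d,\varepsilon}\log n}n.$$

*If instead $\lambda=\lambda_n\to0$, the same bounds without their last terms hold for $\limsup_n\mathbb ER(\widehat P)$.*

### Proof

Let $\widehat S$ be $\widehat P$ truncated to $[-1,1]$. Truncation preserves the decisions and does not increase any slack. Moreover,
$$(1-y\widehat S(x))^p=\int_{-1}^1p(1-s)^{p-1}\mathbf 1\{y\widehat P(x)\le s\}\,ds.$$

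The sets $A=\{(x,y):yP(x)\le s\}$ have VC dimension at most $N+1$, where $N=\binom{d+k}k$. I will use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). It implies that, with probability at least $1-\delta$, all such sets satisfy
$$\Pr(A)\le(1+\eta)\Pr\nolimits_n(A)+\frac{C(N\log n+\log(1/\delta))}{\eta n}\qquad(0<\eta\le1),$$
where $\Pr_n$ is the empirical law.

Integrate over $s$, compare $\widehat P$ with a fixed polynomial in (1), and take expectations. For every $P$ of degree at most $k$, this gives
$$\mathbb EH(\widehat S)\le(1+\eta)\big(H(P)+\lambda\|P\|^2\big)+\frac{CN\log n}{\eta n}.\tag{21}$$
Since $R(\widehat P)\le H(\widehat S)$, the first two statements follow from (9) and the Quadratic Classification Theorem.

For the third, I will use a relative form of the comparison argument of Zhang (2004). Put $\Delta=H(\widehat S)-H^*$, and let $a(x)\ge0$ be its integrand. Wherever $\widehat S$ disagrees with the Bayes rule,
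$$a\ge\frac{(f-g)^2}{f+g}$$
for both values of $p$. Since $f+g=|f-g|+2\min(f,g)$, this implies $|f-g|\le a+\sqrt{2a\min(f,g)}$. Integration gives
$$R(\widehat P)-R^*\le\Delta+\sqrt{2R^*\Delta}\le\frac\varepsilon2R^*+\Big(1+\frac1\varepsilon\Big)\Delta.\tag{22}$$
Now use $H^*\le4R^*$, with $k$ sufficiently large in (13) and $\eta$ sufficiently small in (21).

If $\lambda_n\to0$, take the upper limit in (21) before taking the infimum over $P$. ∎

### 8.1 Ensemble Systems for Many Classes

Let $f_1,\dots,f_M$ be log-concave class densities multiplied by their priors. For each pair of classes, take a polynomial rule whose excess error is at most $\varepsilon\int\min(f_i,f_j)$. By (13) and (22), minimizing the slack risk at a degree $k(d,\varepsilon)$ produces such a rule for each overlapping pair. A hyperplane serves for the other pairs.

Let the rules vote, and choose a class with the most wins. Such a class beats every other class either directly or through one intermediate class (Landau, 1953). Its pointwise deficit relative to the Bayes class is therefore at most the sum of the pairwise excess errors.

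Arrange the values of the densities as $f_{(1)}\ge\dots\ge f_{(M)}$. Chebyshev's sum inequality gives
$$\sum_{i<j}\min(f_i,f_j)=\sum_{j\ge2}(j-1)f_{(j)}\le\frac M2\sum_{j\ge2}f_{(j)}.$$
The integral of the last sum is the $M$-class Bayes error. The ensemble is thus within a factor $1+\varepsilon M/2$ of optimal.

## 9 Final Remarks

I have shown that a polynomial kernel of fixed degree can keep the error proportional to the Bayes error over all log-concave classes. For $d\ge3$, the least such degree is three, and its factor is $(\Theta(d))^{d/2}$. A larger fixed degree makes the factor arbitrarily close to one. The second-order machine has a factor independent of the dimension for Gaussian classes, but it need not recover the Bayes boundary.

Log-concavity cannot be relaxed even to mixtures of two log-concave laws. Let one class be uniform on $[0,1]^2$ and the other on the rest of $[-1,1]^2$. Then $R^*=0$. A nonzero polynomial with the correct weak signs would vanish to odd order on the line $y=0$, and would also change sign where $x<0$. By compactness, every fixed degree has a positive minimum error.

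The constants in my proofs are large, so the results are structural guarantees and should not be read as numerical error estimates. I have not determined the best Gaussian constant, the best rate in (13), or whether degree two suffices for all log-concave classes in the plane.
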